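\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\let\epsilon\varepsilon
\let\phi\varphi
\def\N{\mathbb N}
\def\Z{\mathbb Z}
\def\E{\mathbf E}
\def\Y{\mathcal Y}
\def\lcs{\operatorname{lcs}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Mixing processes cannot be classified, or clustered,\\ up to re-encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the clustering of stationary processes when two samples belong together if their sources differ only by a lossless stationary re-encoding, that is, are isomorphic. For $\beta$-mixing sources entropy is a complete invariant, so a data compressor solves the problem when the number of clusters is known. We show that under $\alpha$-mixing no classification of this kind exists. To every countable graph we attach a binary process that is $\rho$-mixing at any prescribed subexponential rate. Two of these processes are isomorphic exactly when the graphs are, and one is a factor of another exactly when the first graph is an induced subgraph of the second. Hence isomorphism of $\rho$-mixing binary processes is not a Borel relation, and their weak isomorphism is a complete analytic equivalence relation. In particular, three such sources cannot be consistently split into two clusters, even by a Borel rule that is given their exact distributions.
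\end{abstract}

\section{Introduction}
Before objects can be grouped, one has to say which differences between them are irrelevant. For samples of stationary ergodic processes, Ryabko \cite{R1} gave the strictest answer: samples belong together when they have the same distribution. He showed that this clustering can be found consistently if the number $k$ of clusters is known, or if a bound on the $\alpha$-mixing rate is known. An on-line version is treated in \cite{KRMP}.

This notion of similarity depends on how the data are written down. A source and an invertibly filtered copy of it carry the same information, yet they usually fall into different clusters. The notion that ignores the representation is \emph{isomorphism}: two processes are identified if an invertible stationary coding turns one into the other. The wish for a representation-free similarity also motivates clustering by compression \cite{CV}, which \cite{R1} proposes to combine with consistency guarantees. We ask whether the mixing assumptions of \cite{R1} make it possible to cluster up to isomorphism.

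Two such assumptions are considered there. Under $\beta$-mixing the answer follows from Ornstein's theory. Every finite-alphabet $\beta$-mixing process is isomorphic to an i.i.d.\ process \cite{FO}, and these are classified by entropy \cite{O}. So, for known $k$, it suffices to run the first algorithm of \cite{R1} on the compression ratios of a universal compressor. Whether $\alpha$-mixing processes are also isomorphic to i.i.d.\ ones was asked by Ornstein in the 1970s. Bradley \cite[Question~4]{B} lists this as unsolved even for $\rho$-mixing processes. The answer is positive for superexponential rates \cite{Ma}.

In this work we show that, at every subexponential rate, mixing processes are at least as hard to classify as countable graphs. We construct a binary process for each graph, so that isomorphism of processes mirrors isomorphism of graphs and the factor relation mirrors embedding. All these processes have the same entropy and obey the same bound on the $\rho$-mixing coefficients. A negative answer to Ornstein's question is a by-product. The theorem rules out much more than entropy: there is no Borel complete invariant, and no Borel test for isomorphism of a pair. For weak isomorphism the complexity is the largest possible, since every analytic equivalence relation reduces to it.

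The closest earlier results are anti-classification theorems for larger classes. Foreman, Rudolph and Weiss \cite{FRW} proved that isomorphism of ergodic transformations is not Borel. A reduction of graph isomorphism to it, due to Foreman and Weiss, is reported in \cite{F}. For $K$-automorphisms, Ornstein and Shields \cite{OS} found uncountably many isomorphism types of equal entropy, and Gerber and Kunde \cite{GK} proved that isomorphism is not Borel. These results do not provide $\alpha$-mixing processes. On the statistical side, entropy is essentially the only isomorphism invariant that can be estimated for all ergodic processes \cite{OW}; see also \cite{GH}. The impossibility of testing homogeneity \cite{R2} or independence \cite{Yao} comes from the lack of rates of convergence. The obstruction found here persists when the distributions are known exactly.

The construction has infinitely many levels, each slower than the one below. Every ordered pair of vertices has a track running through all high enough levels. A level is made from the next by three channels. A \emph{stretch} slows it down. A \emph{mask} hides from the past and the future of the output a long piece of the input around the present, and this gives mixing. A randomly labelled \emph{walk} on a graph of large girth then makes the track recoverable from a noisy copy, without undoing the mask. The labels look almost uniform over short windows but have little entropy over long ones. We show that a stationary coding can produce such a sequence only by copying a track of its input, and which track is copied reveals the graph.

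The use of edit distance in isomorphism problems goes back to Feldman \cite{Fe}. The plan of combining copies of a system that admits only the obvious codings is that of Rudolph \cite{Ru} and, in positive entropy, Hoffman \cite{H}.

\section{Preliminaries}
Processes are stationary and indexed by $\Z$. Logarithms are binary, $H$ and $I$ denote entropy and mutual information, $h$ is the entropy rate, and $[j]=\{1,\dots,j\}$. A \emph{graph} is a simple graph on $\N=\{1,2,\dots\}$, identified with its adjacency function $\Gamma:\N^2\to\{0,1\}$. An \emph{embedding} is an injection that preserves edges and non-edges.

\begin{definition}[re-encoding]
A process $X'$ is a \emph{factor} of $X$ if some measurable map commuting with the shift takes the distribution of $X$ to that of $X'$. The processes are \emph{isomorphic}, $X\cong X'$, if the map can be chosen a.s.\ one-to-one. They are \emph{weakly isomorphic} if each is a factor of the other.
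\end{definition}

The $\rho$-mixing coefficient $r_X(n)$ is the maximal correlation between square-integrable functions of $X_{\le0}$ and of $X_{\ge n}$; we put $r_X(0)=1$. The $\alpha$-mixing coefficient is at most $r_X(n)/4$ \cite{B}.

A \emph{channel} is a shift-invariant conditional distribution of an output sequence given an input sequence $y$. We call it \emph{$s$-separating} if, for every $y$ and $n\ge1$:
\begin{itemize}
\item the distribution of the outputs at times $\le0$ depends only on $y_{\le-s}$, and that of the outputs at times $\ge n$ only on $y_{\ge n+s}$;
\item given $y$, these two groups of outputs have maximal correlation at most $2^{-n}$.
\end{itemize}
Independent $s$-separating channels used in parallel form an $s$-separating channel, because the maximal correlation of independent pairs is the largest of their maximal correlations \cite{W}.

\begin{lemma}[separation]\label{l:sep}
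An $s$-separating channel satisfies $r_{\rm out}(n)\le\max\{2^{-n},r_{\rm in}(n+2s)\}$.
\end{lemma}
\begin{proof}
Let $f,g$ be centred functions of the two groups of outputs, and put $f_1=\E(f|y)$, $g_1=\E(g|y)$. Then
$$|\E fg|\le 2^{-n}\|f-f_1\|\,\|g-g_1\|+r_{\rm in}(n+2s)\|f_1\|\,\|g_1\|.$$
Now use the Cauchy--Schwarz inequality and $\|f\|^2=\|f-f_1\|^2+\|f_1\|^2$.
\end{proof}

An \emph{alignment} of two words $x,x'$ is a set of pairs $(i,i')$, strictly increasing in both coordinates, with $x_i=x'_{i'}$. The largest size of an alignment is $\lcs(x,x')$, and the \emph{edit distance} is $\Delta(x,x')=|x|+|x'|-2\lcs(x,x')$.

We use the following published results.

\smallskip\noindent\textbf{(O)} I.i.d.\ processes of equal entropy are isomorphic \cite{O}.

\smallskip\noindent\textbf{(T)} Let $U$ be a countable family of processes and $V$ a finite-alphabet process, jointly ergodic and of finite entropy. Suppose that the expected total variation distance between the conditional distributions of $V_{\ge n}$ given $(U,V_{\le0})$ and given $U$ tends to $0$. Then there is an i.i.d.\ factor $V'$ of $(U,V)$, independent of $U$ and of entropy $h(U,V)-h(U)$, such that $(U,V')$ determines $V$. This is a special case of Thouvenot's theorem on conditionally very weak Bernoulli processes \cite{T}; see also \cite{Ki}.

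\smallskip\noindent\textbf{(LPS)} For every large prime $p\equiv1\pmod{116}$ the group $PSL_2(\mathbb F_p)$ has generators $\gamma_1,\dots,\gamma_{15}$ with two properties. No non-empty reduced word in them of length less than $2\log_{29}p$ equals the identity. The sum of the right translations by the $30$ elements $\gamma_i^{\pm1}$ has norm at most $2\sqrt{29}$ on functions of mean zero \cite{LPS}.

\smallskip\noindent\textbf{(D)} A binary relation \emph{reduces} to another if it is its preimage under a Borel map of the underlying spaces. Isomorphism of countable structures, in any countable language, reduces to graph isomorphism. The latter is a complete analytic set, meaning that every analytic set is a Borel preimage of it \cite{FS}. Every analytic quasi-order reduces to embeddability of graphs \cite{LR}. There are disjoint coanalytic subsets of $\{0,1\}^\N$ that no Borel set separates \cite[Section~35]{Ke}.

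\section{Main results}
We are given $N$ samples, each generated by an unknown process. The \emph{target clustering} puts two samples together if and only if their sources are isomorphic; a variant uses weak isomorphism. A clustering function receives the samples and the number $k$ of target clusters. As in \cite{R1}, it is \emph{weakly consistent} if the probability of returning the target clustering tends to $1$ as the samples grow in length.

Fix a non-increasing sequence $\alpha_n>0$ with $\alpha_n\to0$ that is \emph{subexponential}, meaning $n^{-1}\log\alpha_n\to0$. An example is $\alpha_n=2^{-n/\log(n+2)}$.

\begin{theorem}[graphs as mixing processes]\label{t:main}
There are a constant $C$ and a map $\Gamma\mapsto X_\Gamma$ from graphs to stationary binary processes, continuous for convergence of finite-dimensional distributions, such that:
\begin{enumerate}
\item[(i)] $r_{X_\Gamma}(n)\le C\alpha_n$ for all $\Gamma$ and $n\ge1$, and all $X_\Gamma$ have the same entropy;
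\item[(ii)] $X_{\Gamma'}\cong X_\Gamma$ if and only if $\Gamma'$ and $\Gamma$ are isomorphic;
\item[(iii)] $X_{\Gamma'}$ is a factor of $X_\Gamma$ if and only if $\Gamma'$ embeds into $\Gamma$.
\end{enumerate}
\end{theorem}

The proof occupies Sections \ref{s:ch}--\ref{s:rig}. We first draw the consequences. Let $\mathcal M$ be the set of binary processes with $r(n)\le C\alpha_n$ for all $n\ge1$. Independent samples from $\mathcal M$ satisfy the same bound jointly. By \cite{R1} they can therefore be clustered by distribution, even with $k$ unknown.

\begin{theorem}[no classification and no clustering]\label{t:cl}\leavevmode
\begin{enumerate}
\item[(a)] Isomorphism of countable structures reduces to isomorphism on $\mathcal M$. The latter is a complete analytic set, and so is not Borel.
\item[(b)] Every analytic quasi-order reduces to the factor relation on $\mathcal M$. Every analytic equivalence relation reduces to weak isomorphism on $\mathcal M$.
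\item[(c)] For either notion of isomorphism, no clustering function is weakly consistent on $\mathcal M$, even for $N=3$ independent samples and $k=2$. Moreover, no Borel function of the three distributions always returns the target clustering.
\end{enumerate}
\end{theorem}
\begin{proof}
These relations are analytic, since they assert the existence of codings. Parts (a) and (b) follow from Theorem~\ref{t:main} and (D).

For (c), take disjoint coanalytic sets $P_2,P_3$ that no Borel set separates. There is a Borel map $z\mapsto(X_1,X_2,X_3)\in\mathcal M^3$ such that, for $i=2,3$, the process $X_1$ is equivalent to $X_i$ exactly when $z\notin P_i$. For weak isomorphism, apply (b) to the analytic equivalence relation on $\{0,1\}^\N\times[3]$ generated by $(z,1)\sim(z,i)$ for $z\notin P_i$. For isomorphism, choose graphs $\Gamma_i,\Gamma_i'$, Borel in $z$, that are isomorphic exactly when $z\notin P_i$. Then apply (a) to the ordered pairs $(\Gamma_2,\Gamma_3)$, $(\Gamma_2',\Gamma_3)$, $(\Gamma_2,\Gamma_3')$, viewed as structures on two disjoint copies of $\N$.

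The target clustering is $\{1,3\},\{2\}$ on $P_2$ and $\{1,2\},\{3\}$ on $P_3$. So a Borel rule would separate $P_2$ from $P_3$. So would a weakly consistent clustering function, through the Borel set of those $z$ for which the probability of the output $\{1,3\},\{2\}$ tends to $1$.
\end{proof}

\subsection{Three channels}\label{s:ch}
In the first channel, the lag $s$ can be increased without enlarging the output alphabet.

\begin{lemma}[mask]\label{l:mask}
Let $q\ge2$, $s\ge1$ and $D=(8q^2)^4$. Let the noise $w_t=(p_t,c_t,d_t)$ be i.i.d.\ uniform on $[D]\times\Z_q\times\Z_q$. There is a function $F:[D]^{2s+1}\to\Z_q$ such that the channel with input $y_t\in\Z_q$ and output $(w_t,e_t)$, where
$$e_t=y_t+c_{t-s}+d_{t+s}+F(p_{t-s},\dots,p_{t+s}),$$
is $s$-separating. Any $s$ consecutive outputs are i.i.d.\ uniform, whatever the input. The outputs at times $t-s,\dots,t+s$ determine $y_t$.
\end{lemma}
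\begin{proof}
Fix $y$. For $t\le-s$, the variable $e_t-y_t$ is a function of $w_{\le0}$. The variables $e_t$ with $-s<t\le0$ are i.i.d.\ uniform and independent of $w_{\le0}$, because of the terms $d_{t+s}$. The symmetric statements hold for the outputs at times $\ge n$, because of the terms $c_{t-s}$. It remains to bound the conditional correlation, and for this we may take $y=0$.

Let $\mathcal T=(-s,0]\cup[n,n+s)$. The \emph{depth} of $t\in\mathcal T$ is $t+s$ if $t\le0$, and $n+s-t$ if $t\ge n$. The depth of a non-zero $\chi\in\Z_q^{\mathcal T}$ is the largest depth in its support. At most $q^{2m}$ vectors have depth $m$. Put $\omega=\exp(2\pi\mathrm i/q)$.

Let $f,g$ be centred functions of norm $1$ of the outputs at times $\le0$ and $\ge n$. Expanding them in characters of the $e_t$, $t\in\mathcal T$, gives
$$\E fg=\sum_{\chi\ne0}\E\big[f_\chi(w_{\le0})\,g_\chi(w_{\ge n})\,\omega^{\sum_t\chi_te_t}\big],\qquad\|f_\chi\|,\|g_\chi\|\le1.$$
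Consider $\chi$ of depth $m$, attained at $t^*$. If $m<n$, then $e_{t^*}$ contains a variable $d_{t^*+s}$ or $c_{t^*-s}$ with index in $[n-1]$. This variable occurs nowhere else, so the term vanishes.

If $m\ge n$, cut the time axis after $0$ when $t^*\le0$, and before $n$ otherwise. Let $p^-,p^+$ be the two halves of $p$, and let
$$\Phi_\chi(p^-,p^+)=\omega^{\sum_t\chi_tF(p_{t-s},\dots,p_{t+s})}.$$
The factors involving $c$ and $d$ split across the cut. Two applications of the Cauchy--Schwarz inequality therefore bound the term by $\|\Phi_\chi\|_\square$, where
$$\|\Phi\|_\square^4=\E\,\Phi(p^-,p^+)\overline{\Phi(\tilde p^-,p^+)}\,\overline{\Phi(p^-,\tilde p^+)}\Phi(\tilde p^-,\tilde p^+)$$
and $\tilde p$ is an independent copy of $p$.

Choose $F$ uniformly at random. The fourfold product has mean zero over $F$ unless the window of $(p^-,p^+)$ centred at $t^*$ equals another window in the product. That window has at least $m$ letters on each side of the cut. So each of the three other windows centred at $t^*$ equals it with probability at most $D^{-m}$. Each of the at most $8s$ windows with a different centre equals it with probability $D^{-2s-1}$, as one sees by revealing the letters in order of time. Hence $\E_F\|\Phi_\chi\|_\square^4\le4D^{-m}$.

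Let $\Theta_n$ be the sum of $\|\Phi_\chi\|_\square$ over all $\chi$ of depth at least $n$. Then $\E_F\Theta_n\le\sqrt2\sum_{m\ge n}8^{-m}\le2\cdot8^{-n}$, and so $\E_F\sum_{n\ge1}2^n\Theta_n<1$. Thus some $F$ has $\Theta_n\le2^{-n}$ for all $n$.
\end{proof}

For the second channel, let $G$ be a finite group with elements $\sigma(z,\zeta)$, where $z$ ranges over an input alphabet $A$ and $\zeta$ over a set of size $28$. The \emph{walk} has states
$$K_t=K_{t-1}\sigma(z_t,\zeta_t),\qquad t\in\Z,$$
where $K_0$ and the \emph{steps} $\zeta_t$ are uniform and independent of each other and of the input. Given $\ell$, a \emph{path} is a sequence of at most $\ell$ elements of $G$, each obtained from the previous one by right multiplication by some $\sigma(z,\zeta)$.

\begin{lemma}[walk]\label{l:walk}
For every finite $A$ there is $\kappa\ge\log(28|A|)$ such that, for arbitrarily large $\ell$, one can choose $G$ and $\sigma$ with the following properties.
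\begin{enumerate}
\item[(a)] The walk is $0$-separating. For each $z$, its transition operator has norm at most $1/2$ on functions of mean zero.
\item[(b)] There are at most $2^{\kappa\ell}$ paths, and no path repeats a state.
\item[(c)] For two paths, the set $\{(i,i'):K_i=K'_{i'}\}$ is empty or is a single \emph{run} $\{(i_0+t,i_0'+t):0\le t\le t_0\}$. The two paths use the same $(z,\zeta)$ for $1\le t\le t_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $G$ from (LPS) and identify $A$ with $[|A|]$. Put $\sigma(z,\zeta)=\gamma_1^z\zeta$ for $\zeta\in\{\gamma_2^{\pm1},\dots,\gamma_{15}^{\pm1}\}$. The norm in (a) is at most $(2\sqrt{29}+2)/28<1/2$. Given the input, the states form a Markov chain with uniform marginals, and (a) follows.

Let $\ell$ be the largest integer with $2\ell(|A|+1)<\log_{29}p$. Then $|G|\le p^3\le29^{12\ell(|A|+1)}$, which gives the count in (b). Distinct words over the pairs $(z,\zeta)$ give distinct reduced words in the generators. Hence distinct words of length at most $2\ell$, including the empty word, have distinct products. In particular, no path repeats a state.

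Suppose $K_i=K'_{i'}$ and $K_t=K'_{t'}$ with $i<t$. If $t'\le i'$, then the word leading from $i$ to $t$, followed by the word leading from $t'$ to $i'$, has trivial product, which is impossible. So $i'<t'$, and the two words between the coincidences are equal. This proves (c).
\end{proof}

Only a label $\pi(K_t)\in B$ of the state will be shown, with $B$ independent of $\ell$. The next lemma says that the labels of one path can be predicted from those of others only where the paths coincide. Given $M$ and $m$, let $\mathcal W$ be the set of words over $B$ of length at most $M$. Let $\mathcal Q$ be the finite set of functions $Q(T|S)$, $T\in\mathcal W$, $S\in\mathcal W^m$, whose values are non-negative multiples of $1/(2|\mathcal W|)$ and which satisfy $\sum_TQ(T|S)\le1$.

\begin{lemma}[labels]\label{l:lab}
Let $j\ge1$ and $\epsilon\log|B|\ge4j^2(j^2+5)\kappa$. For every $M$ and all sufficiently large $\ell$ as in Lemma~\ref{l:walk}, there is $\pi:G\to B$ with the following properties.
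\begin{enumerate}
\item[(a)] Any alignment of the label words of two paths has at most $\epsilon\ell$ pairs whose states differ.
\item[(b)] Take $m\le j^2$ source paths of a common length, and a target path. Cut each into $R$ non-empty pieces of length at most $M$, using the same cuts for all source paths. Let $S_i$ be the tuple of label words of the $i$th source pieces, and $T_i$ the label word of the $i$th target piece. Call a position in the $i$th target piece \emph{new} if its state occurs in none of the $i$th source pieces. Then, for every $Q\in\mathcal Q$,
$$\#\{\text{new positions}\}\le\epsilon\ell+\frac2{\log|B|}\sum_{i=1}^R\log\frac1{Q(T_i|S_i)}.$$
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $\pi$ uniformly at random.

(a) There are at most $2^{2\kappa\ell}4^\ell$ choices of two paths and of an increasing set of more than $\epsilon\ell$ pairs with differing states. Each group element occurs in at most two of the pairs, so at least a third of them are mutually disjoint. The labels agree on all pairs with probability at most $|B|^{-\epsilon\ell/3}\le2^{-8\kappa\ell}$. Thus (a) fails with probability at most $2^{-4\ell}$.

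(b) Fix the paths, the cuts, $Q$ and a set $J\subset[R]$. Call a position in a target piece indexed by $J$ \emph{fresh} if its state occurs in no source piece indexed by $J$. Let $f(J)$ be the number of fresh positions; their states are distinct. Condition on $\pi$ at all other states. Then the $S_i$, $i\in J$, are fixed and the fresh labels are i.i.d.\ uniform, so $\E\prod_{i\in J}Q(T_i|S_i)\le|B|^{-f(J)}$. By Markov's inequality,
\begin{equation}\label{e:fresh}
\sum_{i\in J}\log\frac1{Q(T_i|S_i)}\ge f(J)\log|B|-(j^2+5)\kappa\ell
\end{equation}
fails with probability at most $2^{-(j^2+5)\kappa\ell}$. The number of choices is at most $2^{(j^2+1)\kappa\ell+3\ell}$ times a constant independent of $\ell$. So for large $\ell$ some $\pi$ satisfies (a) and every instance of~\eqref{e:fresh}.

Now put each index into $J$ independently with probability $1/(2j^2)$. The state of a new position occurs in at most $j^2$ source pieces, none of which has the index of its own piece. So the position is fresh with probability at least $1/(4j^2)$. Averaging \eqref{e:fresh} over $J$ gives (b).
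\end{proof}

The third channel is the \emph{stretch} with parameter $L$. It uses a stationary Markov chain of \emph{phases} $P_t\in[L+1]$, independent of the input $b$. The chain moves $1\to2\to\dots\to L$ and then returns to $1$, either directly or through $L+1$, with equal probabilities. The visits to $1$ cut $\Z$ into blocks, numbered so that block $0$ contains $0$. The output on block $i$ is a codeword of length $L$ for $b_i$, followed by a filler $0$ if the block is long. Moving the origin by one step shifts $b$ by an amount that depends only on the phases. Hence the output is stationary, jointly with the phases and with the input attached to the blocks.

\begin{lemma}[stretch]\label{l:str}
We have $r_{\rm out}(n)\le\max\{r_P(n),\,r_{\rm in}(\lfloor n/(L+1)\rfloor)\}$, and $r_P(n)$ decreases exponentially.
\end{lemma}
\begin{proof}
Argue as in Lemma~\ref{l:sep}, conditioning on the phases. At least $\lfloor n/(L+1)\rfloor$ blocks start in $(0,n]$, which bounds the conditional correlation. Since $b$ is stationary, the two conditional means are functions of $P_{\le0}$ and of $P_{\ge n}$. The chain $P$ is finite, irreducible and aperiodic.
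\end{proof}

\subsection{The process of a graph}
Each level $j=0,1,\dots$ has its own time axis $\Z$, whose points we call \emph{positions}. The axis of level $0$ is real time. Level $j$ holds a process
$$\xi^j=\big(x^j_*,\,(x^j_{uv})_{u,v\in[j]}\big),$$
consisting of the \emph{carrier} $x_*^j$ and of $j^2$ \emph{tracks} with alphabet $B_j$. It is made from $\xi^{j+1}$ as follows, with fresh independent randomness.
\begin{enumerate}
\item Stretch $\xi^{j+1}$ with parameter $L_j$, using a single phase chain $P^j$. For $u,v\in[j]$, write each letter of $x_{uv}^{j+1}$ as a codeword in $\Z_{q_j}^{L_j}$; this gives $y^j_{uv}$. Write each whole letter of $\xi^{j+1}$, with binary digits $b_1,\dots,b_d$, as $110\,b_10\,b_20\cdots b_d0$ padded with zeros; this gives $y_*^j$.
\item Pass $y_*^j$ and each $y_{uv}^j$ through independent masks with lag $s_j$, using the same $F$ for all tracks. The carrier $x_*^j$ is the masked $y_*^j$.
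\item Give each vertex $u\in[j]$ a \emph{tag} $\theta_u^j$, a sequence of fair bits. Form the sequence
$$z^j_{uv}=\big(\text{masked }y^j_{uv},\ \theta_u^j,\ \theta_v^j,\ \Gamma(u,v)\big),$$
and let $A_j$ be its alphabet. Feed these sequences to independent walks $K_{uv}^j$ on one group $G_j$, and put $x_{uv}^j=\pi_j(K^j_{uv})$.
\end{enumerate}
At level $0$ there are no tracks and we omit the mask. The binary process $X_\Gamma$ is $y_*^0$.

\medskip\noindent\textbf{Alphabets and lags.}
No parameter depends on $\Gamma$. Put $\epsilon_j=2^{-j-1}$ and $q_j=8^{1/\epsilon_j}$. This fixes $A_j$, then $\kappa_j$ by Lemma~\ref{l:walk}, and then an alphabet $B_j$ with $\epsilon_j\log|B_j|\ge4j^2(j^2+5)\kappa_j$. The alphabets of all $\xi^j$ are now fixed.

Let $L_j$ be $2^{j+2}$ times the length of the unpadded carrier codeword. Choose the track codewords so that distinct ones have $\lcs\le\epsilon_jL_j$. This is possible because two random words violate the bound with probability at most $4^{L_j}q_j^{-\epsilon_jL_j}=2^{-L_j}<|B_{j+1}|^{-2}$.

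Define $a_n^0=\alpha_n$ and $a_m^{j+1}=\max\{2^{-m},a^j_{(m+1)(L_j+1)}\}$ for $m\ge0$. These sequences are non-increasing and subexponential. So for $j\ge1$ we can choose $s_j\ge2$ such that
\begin{equation}\label{e:lag}
\max\big\{r_{P^j}(n+2s_j),\ 2^{-\lfloor(n+2s_j)/(L_j+1)\rfloor}\big\}\le a_n^j\qquad\text{for all }n\ge1.
\end{equation}
Finally, $\ell_j,G_j,\pi_j$ are taken from Lemmas~\ref{l:walk} and~\ref{l:lab}, with $\epsilon=\epsilon_j$ and with a number $M=M_j$ specified below in terms of the lower levels. Putting $W_j=2M_j$, we also require
\begin{equation}\label{e:ell}
\epsilon_j\ell_j\ge\max\{2s_j+1,\ j^2(6W_j+2)+1\}.
\end{equation}

\medskip\noindent\textbf{Real time and existence.}
Identify each position of level $j+1$ with the first position of its block. Positions of level $j$ thereby become real times, called \emph{ticks}, and position $0$ is the last tick at or before time $0$. Consecutive ticks are between $\tau_j=\prod_{i<j}L_i$ and $2\tau_j$ apart. We also regard all variables as real-time processes that are blank off their ticks. For a real-time interval $\mathcal I$, the word formed by $x$ at its ticks in $\mathcal I$ is $x[\mathcal I]$.

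To start the recursion, truncate at a level $J\ge1$ by replacing its mask outputs with independent i.i.d.\ uniform sequences. If $|\mathcal I|\le\tau_J$, the distribution of the lower levels on $\mathcal I$ is determined by that of $\xi^J$ at two consecutive positions. By Lemma~\ref{l:mask}, the latter is the same whether we truncate at $J$ or higher. Thus every finite-dimensional distribution is eventually constant in $J$, and depends on finitely many values of $\Gamma$. This defines all levels jointly, and shows that $\Gamma\mapsto X_\Gamma$ is continuous.

The next lemma says that tracks which are close at one level are close at the next.

\begin{lemma}[edit distance]\label{l:edit}
There is a constant $C_j$, depending only on $\tau_j,L_j,\ell_j$, such that any two realizations $x,\tilde x$ of a track present at level $j$ satisfy, for every interval $\mathcal I$,
$$\tau_{j+1}\Delta(x^{j+1}[\mathcal I],\tilde x^{j+1}[\mathcal I])\le\tau_j\Delta(x^j[\mathcal I],\tilde x^j[\mathcal I])+16\epsilon_j|\mathcal I|+C_j.$$
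\end{lemma}
\begin{proof}
Drop the index $j$. Write $x,y,b$ for $x^j[\mathcal I],y^j[\mathcal I],x^{j+1}[\mathcal I]$, and put $n=|x|+|\tilde x|$. Terms $O(1)$ depend only on $L$ and $\ell$.

Cut $x$ and $\tilde x$ into pieces of length $\ell$, the last ones possibly shorter. An alignment splits into at most $n/\ell+2$ groups, each joining one piece to one piece. In each group at most $\epsilon\ell$ pairs have differing states. The other pairs lie on one run. At all but $2s+1$ of them the mask outputs agree within distance $s$, so the letters of $y$ and $\tilde y$ agree. By \eqref{e:ell},
$$\lcs(x,\tilde x)\le\lcs(y,\tilde y)+2\epsilon n+O(1).$$

From an alignment of $y$ and $\tilde y$, discard the pairs that use a filler or an initial incomplete block. There are at most $\epsilon n+O(1)$ of them. The rest split into at most $|b|+|\tilde b|\le n/L+2$ groups, each joining two codewords. A group joining distinct codewords has at most $\epsilon L$ pairs. The groups joining equal codewords are the edges of a non-crossing bipartite graph, every matching of which is an alignment of $b$ and $\tilde b$. By K\H onig's theorem, at most $\lcs(b,\tilde b)$ codewords cover these edges. Therefore
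$$\lcs(y,\tilde y)\le L\lcs(b,\tilde b)+2\epsilon n+O(1).$$
The two bounds give $L\Delta(b,\tilde b)\le\Delta(x,\tilde x)+8\epsilon n+O(1)$. Multiply by $\tau$ and use $n\le2|\mathcal I|/\tau+2$.
\end{proof}

\noindent\textbf{The choice of $M_j$.}
Let $Y^j$ be the finite-alphabet real-time process that records the ticks of levels $\le j$, together with all mask noises, tags and steps of levels $<j$. Its distribution depends neither on $\Gamma$ nor on the $\ell_i$.

Let the \emph{boundary data} $\beta^j(\mathcal I)$ consist of the following: for each $i\le j$, the letter of $\xi^i$ at the last level-$i$ tick before $\mathcal I$; for each $i<j$, the phase and the walk states at that tick, and the mask noises at the $s_i$ ticks on either side of $\mathcal I$. The number of values of $\beta^j(\mathcal I)$ is bounded independently of $\mathcal I$, $\Gamma$ and $\ell_j,\ell_{j+1},\dots$. Running the construction downwards shows:
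\begin{quote}
$(*)$ Given $Y^j$ on $\mathcal I$ and $\beta^j(\mathcal I)$, the word $x^j_{uv}[\mathcal I]$ determines all lower-level states of track $uv$ on $\mathcal I$, and $\xi^j[\mathcal I]$ determines $X_\Gamma$ on $\mathcal I$.
\end{quote}
Having chosen $\ell_i$ for $i<j$, put $M_j=n_j\tau_j$, with $n_j>j$ so large that
\begin{equation}\label{e:M}
H(Y^j_{1..M_j})\le M_jh(Y^j)+n_j,\qquad H(\beta^j(\mathcal I))\le n_j,\qquad\sum_{1\le i<j}C_i\le\epsilon_jM_j
\end{equation}
for all $\mathcal I$ and $\Gamma$. This completes the construction.

\begin{proof}[Proof of Theorem~\ref{t:main}(i)]
In the system truncated at $J$ we have $r_{\xi^J}(n)\le2^{-n}\le a_n^J$. Appending tags and running the walks are $0$-separating operations. So for $1\le j<J$, Lemmas~\ref{l:sep}, \ref{l:mask} and \ref{l:str} give
$$r_{\xi^j}(n)\le\max\{2^{-n},\,r_{P^j}(n+2s_j),\,r_{\xi^{j+1}}(m)\},\qquad m=\Big\lfloor\frac{n+2s_j}{L_j+1}\Big\rfloor.$$
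Since $(m+1)(L_j+1)>n$, downward induction and \eqref{e:lag} give $r_{\xi^j}(n)\le a_n^j$. One more stretch gives
$$r_{X_\Gamma}(n)\le\max\{r_{P^0}(n),\,2^{-\lfloor n/(L_0+1)\rfloor},\,\alpha_n\}\le C\alpha_n.$$
Maximal correlation is a supremum over functions of finitely many coordinates, so the bound passes to the limit in $J$.

We check in Lemma~\ref{l:gen} that $Y^j$ is a factor of $X_\Gamma$. By $(*)$, the difference $h(X_\Gamma)-h(Y^j)$ is at most the number of binary digits in a letter of $\xi^j$, divided by $\tau_j$. This is at most $2^{-j}$. So $h(X_\Gamma)=\lim_jh(Y^j)$, which does not depend on $\Gamma$.
\end{proof}

\subsection{From graphs to codings}
The \emph{basic variables} of a level are its ticks, the mask noise of its carrier, its tags, and the mask noises, steps and states of its tracks.

\begin{lemma}[the carrier only stores information]\label{l:gen}
The process $X_\Gamma$ and the family of all basic variables determine each other almost surely.
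\end{lemma}
\begin{proof}
In $y^j_*$ the word $11$ marks the beginnings of the blocks. So $y_*^j$ determines the ticks of level $j+1$ and $\xi^{j+1}$. The latter determines the noise of the carrier and $y_*^{j+1}$. Thus $X_\Gamma$ determines all ticks and all $\xi^j$.

Suppose two bi-infinite walks have the same labels. On each window of $\ell_j$ positions, Lemmas~\ref{l:lab}(a) and~\ref{l:walk}(c) show that their states agree on an interval of at least $3\ell_j/4$ positions. This interval contains the middle of the window. So the labels of a track determine its states, and hence its steps, mask noise and tags.

Conversely, given the basic variables, the letter of $x_*^j$ at position $0$ is a function of the letter of $x_*^{j+1}$ at position $0$. It does not depend on that letter when the position lies in the padding or is a filler, which has probability at least $1-2^{-j-2}$. Almost surely this happens for some $j$, and then $X_\Gamma(0)$ is determined.
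\end{proof}

Renumbering the vertices changes the level at which each track begins. We show that this affects only an independent i.i.d.\ part of the process.

Let $V=(V_j)$ be an increasing sequence of sets with $V_j\subset[j]$. Let $\Y_\Gamma(V)$ consist of all ticks, all carrier noises and, for each $j$, the level-$j$ tags of $V_j$ and basic variables of the tracks in $V_j^2$. Let $\mathcal B(V)$ be an independent i.i.d.\ process of entropy
$$\sum_{j\ge1}\delta_j\big[(j-|V_j|)+(j^2-|V_j|^2)H_j\big].$$
Here $\delta_j$ is the density of the ticks of level $j$, and $H_j$ is the joint entropy of one letter of a track's mask noise and one step. The sum is at most $h(X_\Gamma)\le1$.

\begin{lemma}[splitting]\label{l:split}
The product $\Y_\Gamma(V)\times\mathcal B(V)$ is a factor of $X_\Gamma$. If $\bigcup_jV_j=\N$, it is isomorphic to $X_\Gamma$.
\end{lemma}
\begin{proof}
All families below are factors of the mixing process $X_\Gamma$, so they are ergodic and have finite entropy.

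Adjoin to $\Y_\Gamma(V)$ the missing tags, mask noises and steps, one sequence at a time. Since $V$ is increasing, none of them is used in making $\Y_\Gamma(V)$. Given what is already present, each is i.i.d.\ uniform on its ticks. By (T), each addition amounts to taking a product with an i.i.d.\ process. The entropies add up to $h(\mathcal B(V))$, so (O) gives the first claim.

Now let $\bigcup V_j=\N$, so that each vertex and each track is missing from only finitely many levels. For $u=1,2,\dots$, adjoin the missing tags of $u$. Then adjoin the missing levels of the tracks whose larger vertex is $u$, from the top down. Tags are handled as before.

When a level of a track is adjoined, its input $y$ and its tags are present, and nothing that depends on it is. Condition on all that is present, and also on $(w_{\le s},\zeta_{\le0},K_0)$. This determines the new variables at positions $\le0$. By Lemma~\ref{l:walk}(a), the distribution of $(w_{>s},\zeta_{>n},K_n)$ is then within $|G|^{1/2}2^{-n}$ of the uniform product distribution in total variation. For $n\ge2s$ this triple determines the new variables at positions $>n$. Since ticks have bounded spacing, (T) applies. The entropy added is $\delta_jH_j$, because the states are determined by the rest and by one initial state.

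In the limit all basic variables are present. Lemma~\ref{l:gen} and (O) give the second claim.
\end{proof}

\begin{proof}[Proof of the ``if'' parts of Theorem~\ref{t:main}]
Let $\phi$ embed $\Gamma'$ into $\Gamma$, and put $V_j=\{u\le j:\phi(u)\le j\}$. After renaming the vertices, $\Y_{\Gamma'}(V)$ and $\Y_\Gamma(\phi V)$ are made by the same rule and have the same distribution. Also $\bigcup V_j=\N$ and $|\phi V_j|=|V_j|$. By Lemma~\ref{l:split},
$$X_{\Gamma'}\cong\Y_{\Gamma'}(V)\times\mathcal B(V)\cong\Y_\Gamma(\phi V)\times\mathcal B(\phi V).$$
The last system is a factor of $X_\Gamma$, and is isomorphic to it if $\phi$ is onto.
\end{proof}

\subsection{From codings to graphs}\label{s:rig}
Suppose that the \emph{target} $X_{\Gamma'}$ is a factor of the \emph{source} $X_\Gamma$. The coding places both on one probability space, and we mark the variables of the target with primes. Each system numbers its positions by its own ticks.

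\begin{lemma}[codings copy tracks]\label{l:copy}
For all $u,v\in\N$ and $\delta>0$ there is $m$ such that the following holds for all large $j$. With probability at least $1-\delta$, there are $a,b\in[m]$ and a lag $|\lambda|\le W_j$ such that
$$z'^{\,j}_{uv}(i)=z^j_{ab}(i+\lambda)\qquad\text{for all positions }|i|\le3W_j.$$
\end{lemma}
\begin{proof}
The idea is as follows. On a window of length $M_j$, the target track can be almost recovered from the source. The lower levels of the source help little, because their noise is nearly independent from window to window, while the tracks have little entropy in the long run. So the target track is predictable from the source tracks alone, and Lemma~\ref{l:lab}(b) applies.

Let $\epsilon=\delta/72$, and choose $j_0\ge u,v$ with $16\sum_{i\ge j_0}\epsilon_i\le\epsilon$. By Lemma~\ref{l:gen}, the real-time letter of $x'^{\,j_0}_{uv}$ at time $0$, which may be blank, is a function of the basic variables of the source. So for some $m$ it can be guessed, with error probability at most $\epsilon/\tau_{j_0}$, from the basic variables of levels $\le m$ at times in $[-m,m]$. These involve only vertices in $[m]$.

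Take $j>\max\{m,j_0\}$ with $4m\tau_{j_0}\le\epsilon M_j$. Drop the index $j$ from $M,n,\ell,\kappa,B,W$. For $\mathcal I_i=((i-1)M,iM]$ put
$$T_i=x'^{\,j}_{uv}[\mathcal I_i],\qquad S_i=\big(x^j_{ab}[\mathcal I_i]\big)_{a,b\in[m]},$$
and let $Y_i$ be the restriction of the source's $Y^j$ to $\mathcal I_i$. These form a stationary sequence in $i$. The words in $T_i$ and $S_i$ have lengths between $1$ and $n$.

\emph{Recovering the target.} Let $Z=(Y_1,S_1,\beta^j(\mathcal I_1))$. By $(*)$, it determines the guesses at all but $2m$ times of $\mathcal I_1$. Take a second copy of the target, conditionally independent of the first given $Z$, and let $\tilde T_1$ be its version of $T_1$. At level $j_0$, the two copies of track $uv$ differ on average at no more than $2m+2\epsilon M/\tau_{j_0}$ times of $\mathcal I_1$. Each such time adds at most $2$ to the edit distance. Applying Lemma~\ref{l:edit} at levels $j_0,\dots,j-1$, and then \eqref{e:M}, we get
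$$\tau_j\E\Delta(T_1,\tilde T_1)\le4m\tau_{j_0}+4\epsilon M+\epsilon M+\epsilon_jM\le7\epsilon M.$$
To describe $T_1$ given $\tilde T_1$, it suffices to give the pattern of deletions and insertions, which takes at most $3n$ bits, and then the inserted letters. Hence
\begin{equation}\label{e:rec}
H(T_1|Z)=H(T_1|Z,\tilde T_1)\le H(T_1|\tilde T_1)\le3n+7\epsilon n\log|B|.
\end{equation}

\emph{Removing the lower levels.} For every $R$,
$$R\,H(Y_1|S_1,T_1)\ge H(Y_{1..R}|S_{1..R},T_{1..R})\ge RMh(Y^j)-H(S_{1..R},T_{1..R}).$$
The words $S_{1..R},T_{1..R}$ are determined by $m^2+1$ walks of length at most $Rn$ and by the lengths of the pieces. So their entropy is at most $(j^2+1)(\log|G_j|+\kappa Rn)+2Rn$. Letting $R\to\infty$ and using \eqref{e:M}, we obtain
$$I(Y_1;S_1,T_1)\le(j^2+1)\kappa n+3n.$$
Together with \eqref{e:rec}, \eqref{e:M} and the choice of $B$, this gives
\begin{align*}
H(T_1|S_1)+1&\le H(T_1|Z)+H(\beta^j(\mathcal I_1))+I(Y_1;S_1,T_1)+1\\
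&\le7\epsilon n\log|B|+(j^2+9)\kappa n\ \le\ 8\epsilon n\log|B|.
\end{align*}

\emph{Finding the copies.} Round the conditional probabilities of $T_1$ given $S_1$ up to multiples of $1/|\mathcal W|$, and halve them. The result is some $Q\in\mathcal Q$ with $\E\log(1/Q(T_i|S_i))\le H(T_1|S_1)+1$. Now take $R=\lfloor\ell/n\rfloor\ge\ell/(2n)$, and apply Lemma~\ref{l:lab}(b) to the paths on $(0,RM]$. The expected number of new target positions is at most $\epsilon\ell+16\epsilon nR\le17\epsilon\ell$.

Every other target position has the same state as some source track $ab$, with $a,b\in[m]$, at a tick in the same interval $\mathcal I_i$. Call the position \emph{good} if, in addition, the inputs $z'^{\,j}_{uv}$ and $z^j_{ab}$ agree within $3W$ positions of this coincidence. By Lemma~\ref{l:walk}(c), each source track has at most $6W+2$ coincidences where this fails. So by \eqref{e:ell} the expected number of positions that are not good is at most $18\epsilon\ell-1$.

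Consider the times $t\in(0,RM]$ whose last target tick is not good or lies before the interval. Their expected number is at most $2\tau_j\cdot18\epsilon\ell\le72\epsilon RM$. For every other $t$, the matching source tick is within $2M=W$ time units of $t$. So the event of the lemma holds with the origin moved to $t$. By stationarity, that event has probability at least $1-72\epsilon=1-\delta$.
\end{proof}

\begin{proof}[Proof of the ``only if'' parts of Theorem~\ref{t:main}]
Call a target vertex $u\in[j]$ and a source vertex $a\in[j]$ \emph{partners at level $j$} if, for some $|\lambda|\le W_j$,
$$\theta'^{\,j}_u(i)=\theta_a^j(i+\lambda)\qquad\text{whenever }|i|\le3W_j\text{ and }|i+\lambda|\le3W_j.$$
The definition is symmetric in the two systems. If a vertex has two partners, then two independent tags of one system agree on $4W_j+1$ positions, after shifts of at most $W_j$. The probability that this happens for some vertex is at most $2j^2(2W_j+1)^22^{-4W_j}$, which tends to $0$ since $W_j>j$.

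The sequence $z^j_{ab}$ contains the tags of $a$ and $b$ and the bit $\Gamma(a,b)$. So, on the event of Lemma~\ref{l:copy}, the vertices $u,v$ have partners $a,b\le m$ with $\Gamma(a,b)=\Gamma'(u,v)$.

Apply the lemma to every pair $(u,v)$, with errors $\delta_{uv}$ of total sum less than $1/4$, and call the resulting bounds $m_{uv}$. Fix $n$. For large $j$, with positive probability no vertex has two partners and the events of the lemma hold for all $u,v\le n$. Any such outcome gives an injection $\phi_n:[n]\to\N$ with
$$\phi_n(u)\le m_{uu},\qquad\Gamma(\phi_n(u),\phi_n(v))=\Gamma'(u,v)\qquad(u,v\le n).$$
The bounds do not depend on $n$. Hence a subsequence of $(\phi_n)$ converges pointwise to an embedding $\phi$ of $\Gamma'$ into $\Gamma$. This proves (iii).

If the coding is an isomorphism, apply Lemma~\ref{l:copy} to its inverse as well, again with total error less than $1/4$, obtaining bounds $m'_{ab}$. We can then also require of the outcome that each source vertex $a\le n$ has a partner $u\le m'_{aa}$. For $n\ge\max\{a,m'_{aa}\}$ this means $a\in\phi_n([m'_{aa}])$. So $\phi$ is onto, and (ii) follows.
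\end{proof}

\section{Conclusion}
A known $\alpha$-mixing rate is enough to cluster processes by distribution \cite{R1}. We have shown that no subexponential order of decay, even of the $\rho$-mixing coefficients, is enough to cluster them up to re-encoding. Under $\beta$-mixing, a single number that a compressor can estimate classifies the sources. Under $\rho$-mixing, binary sources of a single entropy already reproduce the isomorphism and embedding relations of all countable graphs. So no similarity measure computed from the samples, whether or not it is based on compression, can recover their isomorphism classes.

Two questions are left open. For weak isomorphism Theorem~\ref{t:cl} gives the exact complexity, but for isomorphism it gives only a lower bound. We do not know whether isomorphism of arbitrary ergodic transformations reduces to isomorphism on $\mathcal M$. It would also be interesting to characterize the processes that can be re-encoded as $\alpha$-mixing ones, in the way that Ornstein's theory characterizes those that can be re-encoded as $\beta$-mixing ones.

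\end{document}
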